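\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined,noend]{algorithm2e}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\softoh}[1]{\widetilde{O}\left(#1\right)}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spread}{\texttt{SpreadColumns}}
\newcommand{\correlate}{\texttt{Correlate}}
\newcommand{\solveec}{\texttt{RealSolveEC}}
\newcommand{\invec}{\texttt{RealInverseEC}}
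\DontPrintSemicolon

\title{Error correction in real matrix inverses\\
with noise and randomly located outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that corrects a faulty inverse of an arbitrary
nonsingular real $n\times n$ matrix, using only the matrix and the faulty
inverse. The faults consist of small noise in every entry and about $k$
outliers, whose positions are random and whose values are chosen by an
adversary. The algorithm uses $n^{2+o(1)}+(k/n^{0.32})^{\omega}$ exact
real operations and comparisons, up to factors polylogarithmic in $n$, the
condition number $\kappa$ and the inverse noise level. If the matrix is
scaled to norm one and the noise has norm at most
$\delta\le(n\kappa)^{-4}$, then with high probability the output has error
at most $3\delta$. The cost is nearly quadratic for up to $n^{1.16}$
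outliers. The best previous algorithm, due to Roche, allows arbitrary
fields and positions, but it allows no noise and is no faster than
recomputation once $n$ errors are spread over the matrix. Our method also
corrects $n^{0.16}$ randomly located errors in the solution of a real
linear system in nearly quadratic time.
\end{abstract}

\section{Introduction}

A claimed matrix product or inverse can be checked with $O(n^2)$
operations \cite{Fre79}. When the check fails because of a few wrong
entries, one would like to repair them at about the same price.

For products this is possible. A line of work starting with G\k{a}sieniec
et al.\ \cite{GLL17} and Roche \cite{Roc18} shows that $k\ge n$ errors can
be corrected for roughly the cost of multiplying an $n\times n$ matrix by
an $n\times(k/n)$ matrix \cite{ABFK24,BGGW25}.

Much less is known for the inverse. The cost of Roche's algorithm
\cite{Roc18} includes a term $r^\omega$, where $r$ is the smaller of the
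numbers of rows and of columns that contain errors. For dense matrices and
scattered errors this gives $\softoh{n^2+\min(k,n)^\omega}$. Thus an
inverse with one wrong entry in each row and column is of no more use than
no inverse at all. Dumas, van der Hoeven, Pernet and Roche \cite{DHPR19}
avoided this term for triangular systems and LU factorizations. They
remarked that they knew no efficient way to correct the solution of a
general linear system without extra data.

There is a second gap. These algorithms for inverses need every entry that
is not in error to be exactly right, which is never the case for a
numerically computed inverse. Roche explicitly left open the problem of
recovering from noise and outliers together.

We make progress on both problems over the real numbers, for outliers in
random positions. The matrix may be arbitrarily ill-conditioned.

\subsection{Our results}

\paragraph{Matrix inverse with errors}
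We are given a real matrix $A$, scaled so that $\norm{A}\le1$, a bound
$\kappa\ge\norm{A^{-1}}$, and a matrix
$$B=A^{-1}+E+N .$$
The \emph{noise} $N$ has Frobenius norm at most $\delta$. The
\emph{outliers} $E$ may occur only at marked positions, and each position
is marked independently with probability at most $k/n^2$. An adversary who
knows $A$ and the marks chooses $E$ and $N$. The outliers may be huge or
tiny, and they may be chosen to cancel each other.

For $\delta\le(n\kappa)^{-4}$, $k\ge n$ and any $1\le d\le n^{1/3}$,
Algorithm~\ref{alg:inv} computes $A^{-1}$ to within $3\delta$ in the
Frobenius norm, with high probability, using
\begin{equation}\label{eq:main}
\softoh{\MM(n,d)+(k/d)^\omega}
\end{equation}
operations, where
\begin{itemize}
\item $\MM(n,d)$ is the cost of a matrix product with dimensions $n,n,d$;
and
\item the soft-oh hides powers of $\log(n\kappa/\delta)$.
\end{itemize}
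The precise statement is Theorem~\ref{thm:inv}. If there is no noise,
$\delta$ is simply the desired accuracy.

Compared with Roche's bound, \eqref{eq:main} divides the number of errors
by $d$. Since $\MM(n,n^{0.32})=n^{2+o(1)}$, the cost is nearly quadratic
for all $k\le n^{1.16}$. With $d=n^{1/3}$, it is polynomially below
$n^\omega$ whenever $k$ is polynomially below $n^{4/3}$. There is a gain
even with classical matrix multiplication, as Table~\ref{tab} shows.

\begin{table}[b]
\centering
\begin{tabular}{l|l|c|c|c}
 & & $\omega=3$ & $\omega=2.372$ & $\omega=9/4$\\ \hline
Cost for $k=n$ & \cite{Roc18} & $n^3$ & $n^{2.372}$ & $n^{2.25}$\\
 & here & $n^{2.25}$ & $n^{2}$ & $n^{2}$\\ \hline
Nearly quadratic for $k$ up to & \cite{Roc18} & $n^{0.66}$ & $n^{0.84}$ & $n^{0.88}$\\
 & here & --- & $n^{1.16}$ & $n^{1.20}$\\ \hline
Beats recomputation for $k$ below & \cite{Roc18} & $n$ & $n$ & $n$\\
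 & here & $n^{4/3}$ & $n^{4/3}$ & $n^{4/3}$
\end{tabular}
\caption{Correcting $k$ randomly located errors in a dense real inverse.
Factors $n^{o(1)}$ and powers of $\log(\kappa/\delta)$ are omitted. The
first column uses classical multiplication throughout.}
\label{tab}
\end{table}

A client can enforce the randomness we need by permuting the columns of
$A$ before having it inverted. Any pattern of faults that is independent
of this permutation, and has few faults in each row and column, can then
be corrected (Corollary~\ref{cor:perm}).

\paragraph{Linear systems with errors}
Suppose instead that we are given $A$, a right-hand side of norm at most
one, and a claimed solution with noise $\delta$ and about $s\le n^{0.16}$
randomly located outliers. Algorithm~\ref{alg:solve} recovers the solution
to within $\kappa^3n^2\delta$, with probability $1-o(1)$, using
$\softoh{n^{2+o(1)}}$ operations. It needs no factorization of $A$ or
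other auxiliary data. Theorem~\ref{thm:solve} gives the general tradeoff,
for up to $n$ right-hand sides.

\paragraph{Domains}
Our algorithms work over $\mathbb{R}$ and rely on norms and comparisons.
We prove nothing for finite fields or for adversarial positions, and we
obtain no gain beyond $n^{4/3}$ errors.

We count exact arithmetic operations, square roots and comparisons, and we
draw random bits and Gaussians at unit cost. So the \emph{input} may have
limited accuracy, but we do not analyze rounding inside the algorithm.

\subsection{Related work}

Vassilevska Williams, Xu, Xu and Zhou \cite{VXXZ24} showed that
$\omega=2.372$ is feasible and that $\MM(n,n^{0.32})=n^{2+o(1)}$. A recent
preprint \cite{Ope26} gives the exponent $9/4$; we use it only in the last
column of Table~\ref{tab}.

For products, noise and outliers can be treated together by sketching, as
in the work of Pagh \cite{Pag13} and of Bringmann, Fischer and Nakos
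\cite{BFN26}. The same approach corrects an inverse if one can solve
linear systems in $A$ quickly. Iterative solvers do this at a cost
polynomial in $\kappa$. Jambulapati et al.\ \cite{JLM23} achieve a
polylogarithmic dependence for special classes, such as inverses of
symmetric M-matrices. Golovnev et al.\ \cite{GNS26} correct a faulty
inversion \emph{algorithm} that can be rerun on other inputs, whereas we
have only one faulty output.

Random supports are known to help sparse recovery for incoherent matrices
\cite{Tro08,CP09}. The closest work in spirit is that of Chandrasekaran,
Meka and Stavropoulos \cite{CMS25}. They showed that random supports make
sparse regression tractable for \emph{every} design matrix, by
preconditioning it so that random columns become nearly orthogonal. We owe
this viewpoint to them. Their sample size is polynomial in the inverse of
the prediction error. We need errors below $1/\kappa$ and nearly linear
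time per column, so we use a different recovery procedure.

Our preconditioner is a regularized form of Forster's transform
\cite{For02}, which has been used against outliers in \cite{HM13,DPT21};
see \cite{KKMR24} for a related rescaling in sparse regression. We compute
it by the contraction that Cohen and Peng \cite{CP15} used for Lewis
weights, with leverage scores estimated as in \cite{DMMW12}. Our recovery
procedure is a variant of stagewise orthogonal matching pursuit
\cite{DTDS12}. The main new ingredients are its selection rule and an
analysis that tolerates nearly dependent columns and adversarial values.

\section{Overview}

\paragraph{Linear systems with errors}
Each column of $AB-I=A(E+N)$ is a noisy combination of about $s=k/n$
columns of $A$, and we must find out which ones. We can afford about $d$
linear measurements of each column of $AB-I$. These are measurements of
$E$ by a matrix of the form $WA$. When correcting a product, one picks a
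measurement matrix that is easy to decode, such as a Vandermonde matrix.
Here, making $WA$ equal to a chosen matrix would require solving systems
in $A$. So we have to cope with the columns of $A$, which may be nearly
dependent in any pattern. We proceed as follows.
\begin{enumerate}
\item Find $W$ such that the normalized columns $m_1,\dots,m_n$ of $WA$
are spread over about $K=k/d$ dimensions. This costs
$\softoh{n^2+K^\omega}$ and is done once for all columns of $B$.
\item For each column of $B$, keep a set $Z$ of \emph{erased} positions,
and project the span of $\{m_i:i\in Z\}$ out of the residual.
\item Erase the positions that correlate strongly with the projected
residual, together with certain near-copies of them.
\item Halve the correlation threshold and repeat. When the noise level is
reached, solve for the values at the erased positions.
\end{enumerate}

After the first step (Section~\ref{sec:spread}), each $m_j$ still has
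about $n/K$ neighbors that correlate with it. Some may be so close that we
cannot tell them from $m_j$ until all other errors have been removed. We
therefore erase the neighbors as well, about $sn/K=d$ positions in total.

The danger is that the erased vectors nearly span the vector of an error
that has not been found yet, and so hide it. The erased set depends on the
adversary's values in a complicated way. Our selection rule
(Section~\ref{sec:locate}) guarantees that, as long as an error $j$ is not
erased, everything erased is a neighbor of one of the \emph{other} errors.
That set of neighbors is independent of $j$ and of all values. The
projection of $m_j$ onto its span typically has length about $\sqrt{d/K}$.
The sum of these lengths over the $s$ errors is small when $sd^2$ is much
less than $n$ (Section~\ref{sec:sep}).

The vectors $m_i$ have about $K$ coordinates, but the correlations can be
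estimated from sketches with only $\softoh{d}$ coordinates
(Section~\ref{sec:corr}). Section~\ref{sec:solve} assembles these pieces.

\paragraph{Inverse with errors}
The procedure above may fail on a few columns, and it amplifies the noise
by a power of $n\kappa$. However, the failed columns can be recognized,
and there are only $\softoh{K}$ of them. The other columns, together with
one dense computation of order $\softoh{K}$, give a fast iterative solver
for $A$. With this solver we can measure $E+N$ by any matrix we like, and
a standard sketch finishes the correction (Section~\ref{sec:inv}).

\section{Notation and preliminaries}

We write $\norm{\cdot}$ for the Euclidean and spectral norms,
$\norm{\cdot}_F$ for the Frobenius norm, $H_i$ for the $i$th column of a
matrix $H$, and $\#S$ for the size of a set. A vector is $K$-sparse if it
has at most $K$ nonzero entries. We put $\ell=\ceil{\log_2n}$.

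Throughout, $A$ is a real $n\times n$ matrix with $\norm{A}\le1$ and
$\norm{A^{-1}}\le\kappa$, and $0<\delta\le1$. The bounds $\kappa$ and
$\delta$ are part of the input. The soft-oh notation hides powers of
$\log(n\kappa/\delta)$. We may assume that $n$ exceeds any given constant
and that $\log(n\kappa/\delta)\le n$, since otherwise Gaussian elimination
meets our bounds.

We let $\omega\in(2,3]$ be any exponent for which $n\times n$ products,
and hence inverses and Cholesky factors, take $O(n^\omega)$ operations
\cite{BH74}. We let $\MM(n,d)\ge n^2$ bound the cost of a product whose
dimensions are $n,n,d$ in any order. By splitting into blocks, a product
with dimensions $n,n,\softoh{d}$ costs $\softoh{\MM(n,d)}$.

\begin{definition}
Mark each position of a matrix $X$ independently, with probability at most
$p$. A \emph{$(p,\delta)$-corruption} of $X$ is a matrix $X+E+N$, where
$E$ vanishes at the unmarked positions and $\norm{N}_F\le\delta$. The
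matrices $E$ and $N$ may depend on the problem and on the marks in any
way. The marks, $E$ and $N$ are independent of the algorithm's random
choices.
\end{definition}

We use the Chernoff bound in this form: a sum of independent variables in
$[0,1]$ with mean at most $a/6$ reaches $a$ with probability at most
$2^{-a}$.

We also need three standard sketches. Each fact below fails with
probability at most $n^{-10}$, and our algorithms invoke them $O(n^4)$
times, always on data fixed before the sketch is drawn. We assume from now
on that none of them fails, and account for this in the theorems.

\begin{fact}[see \cite{FR13}]\label{fact:gauss}
Let $V$ be a subspace, $0<\xi\le1/2$, and let $\Psi$ be a standard
Gaussian matrix with $q$ rows, where $q$ is at least a suitable constant
times $(\dim V+\ell)/\xi^2$. Then
$|q^{-1}\ip{\Psi x}{\Psi y}-\ip{x}{y}|\le\xi\norm{x}\norm{y}$ for all
$x,y\in V$.
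\end{fact}

\begin{fact}\label{fact:fast}
Let $H$ have $n$ rows and at most $n$ columns, and let $1/n^2\le\xi\le1/2$.
There is a random matrix $\Phi$ with at most $\min(n,\softoh{K/\xi^2})$
rows and $\norm{\Phi}\le\sqrt n$, such that $\Phi$ and $\Phi^T$ can be
applied to a vector in $O(n\ell)$ operations, and
$$(1-\xi)\norm{Hx}\le\norm{\Phi Hx}\le(1+\xi)\norm{Hx}
\quad\text{for all $K$-sparse $x$.}$$
\end{fact}

Indeed, a subsampled Hadamard transform with random column signs and
$O(\xi^{-2}\ell^4\log(n\,\#\mathcal P))$ rows preserves the norms in a
finite set $\mathcal P$ to within $1\pm\xi/2$ \cite{RV08,KW11}. Its
Frobenius norm is $\sqrt n$. Take for $\mathcal P$ the union of
$\xi/(2\sqrt n)$-nets of the unit spheres of all spans of $K$ columns of
$H$. If more than $n$ rows would be needed, take $\Phi=I$.

\begin{fact}\label{fact:count}
For $w\le n$ there is a random $n\times O(w\ell)$ matrix $\Gamma$ with
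entries $0,\pm1$, and a decoder using $\softoh{n}$ operations, with the
following property. Let $z=e+\nu$ be a row vector with $e$ $w$-sparse.
Given $z\Gamma$ with error at most $\theta$ in each entry, the decoder
returns $\hat z$ with $\norm{\hat z-z}\le2\norm{\nu}+3\theta\sqrt w$.
\end{fact}

This is the sketch of Charikar, Chen and Farach-Colton \cite{CCF04}. Its
median estimates of the entries of $z$ are accurate to
$\theta'=\norm{\nu}/(3\sqrt w)+\theta$. Keeping the $w$ largest estimates
gives error at most $\norm{\nu}+3\theta'\sqrt w$.

\section{Spreading out the columns}\label{sec:spread}

We want a matrix $W$ such that no direction correlates with much more than
$n/K$ of the normalized columns of $WA$. We first compress $A$ to a matrix
$H$ with $\softoh{K}$ rows. For positive weights $u=(u_1,\dots,u_n)$, put
$$\Sigma(u)=I+\sum_iu_iH_iH_i^T,\qquad g_i(u)=H_i^T\Sigma(u)^{-1}H_i .$$
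Algorithm~\ref{alg:spread} looks for weights that make all the products
$u_ig_i(u)$ about equal, and then changes coordinates so that $\Sigma(u)$
becomes the identity.

\begin{algorithm}[htbp]
\caption{\spread$(A,K)$}\label{alg:spread}
\KwIn{Matrix $A$ and integer $1\le K\le n$}
\KwOut{Matrix $W$ as in Lemma~\ref{lem:spread}, in factored form}
\BlankLine
$\sigma\gets1/(2\kappa\sqrt n)$, \ $\alpha\gets K/(8n)$, \ $u\gets(1,\dots,1)$\;
$\gamma\gets$ largest power of $2$ that is at most $1/(8\log_2(1/\sigma))$\;
$H\gets\Phi A/\sqrt n$, with $\Phi$ from Fact~\ref{fact:fast} for $A$, $K$ and $\xi=1/2$\;
\For{$t\gets0,1,\dots,\ceil{\gamma^{-1}\ln\gamma^{-1}}$}{
  $F\gets\Phi'\diag(u)^{1/2}H^T$, with a new $\Phi'$ from
  Fact~\ref{fact:fast} that preserves the whole column space, $\xi=\gamma/10$\;
  $T\gets$ inverse Cholesky factor, so that $T^TT=(I+F^TF)^{-1}$\;
  Estimate every $\norm{TH_i}^2$ by $\tilde g_i$, using
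  Fact~\ref{fact:gauss} with $\xi=\gamma/10$\;
  $u_i\gets(\alpha/\tilde g_i)^{1-\gamma}$ for all $i$\;
}
\Return{$W=T\Phi/\sqrt n$}
\end{algorithm}

\begin{lemma}\label{lem:spread}
\spread{} uses $\softoh{n^2+K^\omega}$ operations. Its output satisfies
$\norm{W}\le1$ and
\begin{equation}\label{eq:lower}
\norm{WAx}\ge\tfrac17\sigma^3\norm{x}\quad\text{for all $K$-sparse $x$,}
\end{equation}
where $\sigma=1/(2\kappa\sqrt n)$. With $\rho=16e^6n/K$, the unit vectors
$m_i=WA_i/\norm{WA_i}$ satisfy
\begin{equation}\label{eq:frame}
\sum_{i=1}^n\ip{m_i}{v}^2\le\rho\norm{v}^2\quad\text{for all $v$.}
\end{equation}
\end{lemma}

\begin{proof}
Forming $H$ costs $\softoh{n^2}$. There are $\softoh{1}$ iterations. Each
costs $\softoh{nK+K^\omega}$, because the Gaussian sketch is applied to
$T$ before multiplying by $H$. The powers are computed by repeated square
roots.

By Fact~\ref{fact:fast}, $\norm{H}\le1$ and $\norm{Hx}\ge\sigma\norm{x}$
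for all $K$-sparse $x$. Measure the distance between positive vectors by
$\max_i|\ln(u_i/u_i')|$. If this distance is $D$, then
$e^{-D}\Sigma(u)\preceq\Sigma(u')\preceq e^D\Sigma(u)$. Hence the map
$u\mapsto((\alpha/g_i(u))^{1-\gamma})_i$ contracts distances by the factor
$1-\gamma$, and it has a fixed point $u^*$. Write $\Sigma^*=\Sigma(u^*)$
and $\tau_i=u_i^*g_i(u^*)$. The fixed point equation says that
$$\tau_i=\alpha\,(u_i^*)^{-\gamma/(1-\gamma)} .$$
Since $g_i\le1$, we have $u_i^*\ge\alpha\ge\sigma^4$. Since
$\sigma^{-8\gamma}\le2$, it follows that $\tau_i\le2\alpha\le1/4$.

We claim that $u_i^*\le\sigma^{-4}$ for all $i$. Let
$J=\{i:u^*_i\ge\sigma^{-2}\}$. If $\#J\ge K$, then $\Sigma^*-I$ has $K$
eigenvalues that are at least $1$. This gives
$$K/2\le\operatorname{tr}\bigl((\Sigma^*)^{-1}(\Sigma^*-I)\bigr)
=\sum_i\tau_i\le2\alpha n=K/4,$$
a contradiction. So $\#J<K$. For $i\in J$ there is therefore a vector $v$
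with $\norm{v}\le1/\sigma$, with $\ip{v}{H_i}=1$, and with $\ip{v}{H_j}=0$
for the other $j\in J$. Then
$$v^T\Sigma^*v\le\norm{v}^2+u_i^*+\sigma^{-2}\norm{H^Tv}^2
\le u_i^*+2\sigma^{-4}.$$
By Cauchy--Schwarz, $1=\ip{v}{H_i}^2\le g_i(u^*)\,v^T\Sigma^*v$. Thus
$u_i^*/(u_i^*+2\sigma^{-4})\le\tau_i\le1/4$, which proves the claim. In
particular, $\tau_i\ge\alpha/2$ for all $i$.

In each iteration, $I+F^TF$ lies between $(1-\gamma/10)^2\Sigma(u)$ and
$(1+\gamma/10)^2\Sigma(u)$, so $\tilde g_i$ is within a factor $e^\gamma$
of $g_i(u)$. The distance $D$ from $u$ to $u^*$ is therefore replaced by
at most $(1-\gamma)(D+\gamma)$. It starts at most
$4\ln(1/\sigma)\le1/\gamma$, so it is at most $2$ when the last iteration
begins. The final $T$ thus satisfies
$$e^{-3}\Sigma^*\preceq(T^TT)^{-1}\preceq e^3\Sigma^* .$$

Now $WA=TH$. We have $u_i^*\norm{TH_i}^2\ge e^{-3}\alpha/2$, and so
$$\sum_im_im_i^T\preceq\frac{2e^3}{\alpha}\sum_iu_i^*(TH_i)(TH_i)^T
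\preceq\frac{2e^3}{\alpha}\,T\Sigma^*T^T\preceq\frac{2e^6}{\alpha}\,I .$$
This is \eqref{eq:frame}. Finally, $\norm{T}\le1$ gives $\norm{W}\le1$,
and $\norm{T^{-1}}^2\le e^3(1+\sigma^{-4})\le49\sigma^{-4}$ gives
\eqref{eq:lower}.
\end{proof}

\section{Separating the error locations}\label{sec:sep}

In this section and the next, $m_1,\dots,m_n$ are any unit vectors
satisfying \eqref{eq:frame}; note that $\rho\ge1$. Put
$G_{ij}=\ip{m_i}{m_j}$. For a set $Z$ of indices, $\Pi_Z$ is the
orthogonal projection onto the span of $\{m_i:i\in Z\}$. Given $s\ge1$, we
fix the parameters
\begin{equation}\label{eq:params}
\eps=10^{-5},\qquad\eta=\frac{\eps}{4\ell},\qquad
w=\ceil{6s}+4\ell,\qquad h=\ceil{w\rho/\eta^2}.
\end{equation}
The \emph{neighborhood} of a set $S$ of indices is
$$U(S)=\{\,i: |G_{ij}|\ge\eta\text{ for some }j\in S\,\}.$$
It contains $S$ and grows with $S$. By \eqref{eq:frame},
$\#U(S)\le\#S\cdot\rho/\eta^2$. We abbreviate $S\setminus\{j\}$ as $S-j$.

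\begin{definition}
A set $S$ is \emph{separated} if
\begin{enumerate}
\item[(S1)] $\#S\le w$, and hence $\#U(S)\le h$;
\item[(S2)] for every $i$, the sum of $|G_{ij}|$ over those $j\in S$ with
$|G_{ij}|<\eta$ is at most $\eps$; and
\item[(S3)] $\sum_{j\in S}\norm{\Pi_{U(S-j)}\,m_j}\le\eps$.
\end{enumerate}
\end{definition}

These conditions concern only the locations of the errors, not their
values.

\begin{lemma}\label{lem:sep}
If $S$ contains each index independently with probability at most $s/n$,
then $S$ is separated except with probability $O(\ell^3s^3\rho^2/n)$.
\end{lemma}

\begin{proof}
We may assume that $6s\sqrt{\rho/n}\le\eps$, since otherwise the bound is
trivial. By the Chernoff bound, (S1) fails with probability at most
$n^{-4}$.

For a fixed $i$, the sum in (S2) has independent terms in $[0,\eta]$. Its
mean is at most $(s/n)\sum_j|G_{ij}|\le(s/n)\sqrt{n\rho}\le\eps/6$. So it
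exceeds $\eps$ with probability at most $2^{-\eps/\eta}\le n^{-4}$, and
(S2) fails with probability at most $n^{-3}$.

Let $b_j=\norm{\Pi_{U(S-j)}m_j}$. This quantity is independent of the
event $j\in S$, and it is at most $\norm{\Pi_{U(S)}m_j}$. Applying
\eqref{eq:frame} to an orthonormal basis of the range of $\Pi_{U(S)}$, we
get
$$\EE\sum_{j\in S}b_j^2\le\frac sn\,\EE\sum_{j=1}^n\norm{\Pi_{U(S)}m_j}^2
\le\frac sn\,\rho\,\EE\,\#U(S)\le\frac{s^2\rho^2}{n\eta^2}.$$
If (S1) holds and (S3) fails, then $\sum_{j\in S}b_j^2>\eps^2/w$ by
Cauchy--Schwarz. By Markov's inequality, this has probability at most
$ws^2\rho^2/(n\eta^2\eps^2)=O(\ell^3s^3\rho^2/n)$.
\end{proof}

\section{Locating errors one scale at a time}\label{sec:locate}

Suppose that $S$ is separated and that
$$y=\sum_{j\in S}x_jm_j+\nu$$
for arbitrary real numbers $x_j$ and a small vector $\nu$. The set $Z$ of
erased positions will satisfy the following invariant.

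\begin{definition}
A set $Z\subseteq U(S)$ is \emph{valid at scale $\beta$} if every
$j\in S\setminus Z$ satisfies $|x_j|\le\beta$ and $Z\subseteq U(S-j)$.
\end{definition}

To pass to the next scale we use the correlations of the vectors $m_i$
with the projected residual $r=y-\Pi_Zy$. It suffices to have estimates
$c_i$ with
\begin{equation}\label{eq:est}
\bigl|\,c_i-|\ip{m_i}{r}|\,\bigr|\le\frac{\eps}{10}\,|\ip{m_i}{r}|
+\frac{\eps}{4\sqrt w}\,\norm{r}\quad\text{for all $i$.}
\end{equation}

Simply erasing the positions with large $c_i$ would break the invariant. A
near-copy of $m_j$ could fall just above the threshold while $m_j$ falls
just below it. So we use two thresholds. Fix estimates $\tilde G_{ij}$ of
the $G_{ij}$, accurate to within $\eps$, and call $i$ and $j$ \emph{twins}
if $|\tilde G_{ij}|\ge1-1/400$. Then:
\begin{enumerate}
\item[(T1)] if $i$ and $j$ are twins, then $\norm{m_i\pm m_j}\le1/10$ for
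one choice of sign;
\item[(T2)] if $|G_{ij}|\ge1-1/800$, and in particular if $i=j$, then $i$
and $j$ are twins.
\end{enumerate}
The positions to be erased at scale $\beta$ are
\begin{equation}\label{eq:rule}
Z'=\{\,i': c_{i'}\ge\beta/4,\text{ and $i'$ is a twin of some $i$ with }
c_i\ge\beta/3\,\}.
\end{equation}

\begin{lemma}\label{lem:round}
Suppose that $S$ is separated, $Z$ is valid at scale $\beta$,
$\norm{\nu}\le\eps\beta$, and \eqref{eq:est} holds. Then every $i$ with
$c_i\ge\beta/4$ lies in $U(S)$, and $Z\cup Z'$ is valid at scale
$\beta/2$.
\end{lemma}

\begin{proof}
Let $y'=\sum_{j\in S\setminus Z}x_jm_j$, so that
$r=(I-\Pi_Z)(y'+\nu)$. By validity and (S3),
$$\norm{\Pi_Zy'}\le\beta\sum_{j\in S\setminus Z}\norm{\Pi_{U(S-j)}m_j}
\le\eps\beta .$$
Hence $\norm{r-y'}\le2\eps\beta$.

If $j\in S$ and $i\in U(S-j)$, then $m_i$ lies in the range of
$\Pi_{U(S-j)}$, so (S3) gives
\begin{equation}\label{eq:far}
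|G_{ij}|\le\eps .
\end{equation}
In particular $j\notin U(S-j)$. By (S2), the sum of $|G_{ij}|$ over
$i\in S-j$ is then at most $\eps$, for each $j\in S$. This gives
$\norm{y'}^2\le(1+\eps)w\beta^2$, and therefore $\norm{r}\le2\sqrt w\beta$.
So the error in \eqref{eq:est} is at most $\eps\beta$ whenever
$|\ip{m_i}{r}|\le2\beta$. Combining this with (S2) and
$\norm{r-y'}\le2\eps\beta$, we obtain
\begin{align}
c_i&\le4\eps\beta &&\text{if }i\notin U(S),\label{eq:A}\\
\bigl|\,c_i-|G_{ij}x_j|\,\bigr|&\le4\eps\beta
&&\text{if }j\in S\setminus Z\text{ and }i\notin U(S-j).\label{eq:B}
\end{align}

The first assertion follows from \eqref{eq:A}, and it gives
$Z\cup Z'\subseteq U(S)$. Now fix $j\in S\setminus Z$. Taking $i=j$ in
\eqref{eq:B} gives $c_j\ge|x_j|-4\eps\beta$. So if $|x_j|>\beta/2$, then
$c_j\ge\beta/3$ and $j\in Z'$.

It remains to show that $j\in Z'$ whenever $Z'\not\subseteq U(S-j)$. Let
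$i'\in Z'\setminus U(S-j)$, and let $i$ be a twin of $i'$ with
$c_i\ge\beta/3$. By \eqref{eq:B} and $|x_j|\le\beta$, we have
$|G_{i'j}|\ge1/4-4\eps$. By (T1), $|G_{ij}|\ge1/4-4\eps-1/10>\eps$, and so
$i\notin U(S-j)$ by \eqref{eq:far}. We may therefore apply \eqref{eq:B} to
$i$, which gives
$$|G_{ij}x_j|\ge(1/3-4\eps)\beta .$$
If $|G_{ij}|\ge1-1/800$, then $j$ is a twin of $i$ and
$c_j\ge(1/3-8\eps)\beta\ge\beta/4$. Otherwise
$$|x_j|\ge(1+1/800)(1/3-4\eps)\beta\ge(1/3+4\eps)\beta,$$
and so $c_j\ge\beta/3$. In both cases $j\in Z'$.
\end{proof}

\section{Estimating correlations}\label{sec:corr}

Let $B$ be a claimed solution of $AX=C$, where $C$ has at most $n$
columns, and let $W$ and $m_i$ be as in Lemma~\ref{lem:spread}. The
vectors $y$ of the previous section are the columns of $Y=W(AB-C)$. We
never form $WA$ or $Y$.

We first apply one Gaussian sketch with $O(\ell)$ rows to $WA$,
multiplying from left to right. Use Fact~\ref{fact:gauss} with
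$\xi=\eps/10$ on the span of each pair of columns. In $\softoh{n^2}$
operations this gives the table $\tilde G$ of Section~\ref{sec:locate},
and numbers $\tilde\mu_i$ with
\begin{equation}\label{eq:mu}
\bigl|\,\norm{WA_i}/\tilde\mu_i-1\,\bigr|\le\eps/10 .
\end{equation}

Algorithm~\ref{alg:corr} then handles all columns of $Y$ with one sketch,
although each column has its own erased set.

\begin{algorithm}[htbp]
\caption{\correlate$(A,B,C,W,(Z_t)_t)$}\label{alg:corr}
\KwIn{Matrices as above, and for each column $t$ of $B$ a set $Z_t$ of at most $h$ indices}
\KwOut{For each $t$, numbers $c_{1,t},\dots,c_{n,t}$ satisfying
\eqref{eq:est} for $y=Y_t$ and $Z=Z_t$}
\BlankLine
$\Psi\gets$ new Gaussian matrix with $q$ rows, $q$ a large constant times $h$\;
$M\gets(\Psi W)A$, \ $\tilde Y\gets MB-(\Psi W)C$\;
\ForEach{column $t$}{
  $\tilde R_t\gets$ projection of $\tilde Y_t$ onto the orthogonal
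  complement of $\{M_i:i\in Z_t\}$\;
}
\Return{$c_{i,t}=|(M^T\tilde R)_{i,t}|\,/\,((q-\#Z_t)\,\tilde\mu_i)$}
\end{algorithm}

\begin{lemma}\label{lem:corr}
If $h\le K$, then \correlate{} is correct. It uses
$\softoh{\MM(n,h)+nh^3}$ operations.
\end{lemma}

\begin{proof}
There is a constant number of products with dimensions at most $n,n,q$,
and each projection costs $O(h^3)$.

Fix a column $y$ with erased set $Z$, and let $V$ be the span of
$\{m_i:i\in Z\}$. By \eqref{eq:lower}, $V$ has dimension $\#Z$, and almost
surely so does $\Psi V$. Let $P$ be the orthogonal projection onto
$(\Psi V)^\perp$. Since $P\Psi$ vanishes on $V$,
$$\ip{\Psi m_i}{P\Psi y}=\ip{P\Psi(m_i-\Pi_Zm_i)}{P\Psi r}.$$
The restrictions of $\Psi$ to $V$ and to $V^\perp$ are independent, and
$P$ depends only on the first. So, given $P$, the restriction of $P\Psi$
to $V^\perp$ is a standard Gaussian map into a space of dimension
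$q-\#Z$.

Because $h\ge w\ell^2/\eps^2$, we may apply Fact~\ref{fact:gauss} to this
map with $\xi=\eps/(5\sqrt w)$. It shows that
$\ip{\Psi m_i}{P\Psi y}/(q-\#Z)$ is within $\xi\norm{r}$ of
$\ip{m_i-\Pi_Zm_i}{r}=\ip{m_i}{r}$. The algorithm returns the absolute
value of this estimate times $\norm{WA_i}/\tilde\mu_i$, so \eqref{eq:est}
follows from \eqref{eq:mu}.
\end{proof}

\section{Linear system error correction algorithm}\label{sec:solve}

Algorithm~\ref{alg:solve} runs the selection rule through all scales, for
all columns at once. Its size test only serves to bound the work spent on
columns whose errors are not separated.

\begin{algorithm}[htbp]
\caption{\solveec$(A,C,B,s,d)$}\label{alg:solve}
\KwIn{Matrices $A$ and $C$, an $(s/n,\delta)$-corruption $B$ of $A^{-1}C$,
and $1\le s\le d\le n^{1/3}$}
\KwOut{Approximation to $A^{-1}C$ as in Theorem~\ref{thm:solve}}
\BlankLine
Replace every entry of $B$ of absolute value above $2\kappa$ by $0$\;
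$K\gets\ceil{sn/d}$, \ $W\gets\spread(A,K)$; define $w,h$ by \eqref{eq:params}\;
Compute $\tilde G$ and $\tilde\mu$ as in Section~\ref{sec:corr}\;
$\beta\gets4\kappa$, \ $Z_t\gets\emptyset$ for every column $t$\;
\While{$\beta\ge\delta/\eps$}{
  $(c_{i,t})\gets\correlate(A,B,C,W,(Z_t)_t)$\;
  \ForEach{column $t$ with $\#(Z_t\cup\{i:c_{i,t}\ge\beta/4\})\le h$}{
    Add to $Z_t$ the set \eqref{eq:rule}\;
  }
  $\beta\gets\beta/2$\;
}
Compute $M$ and $\tilde Y$ as in \correlate, with a new $\Psi$\;
\ForEach{column $t$}{
  $z\gets$ the vector supported on $Z_t$ that minimizes $\norm{\tilde Y_t-Mz}$\;
  Output $B_t-z$ as column $t$\;
}
\end{algorithm}

\begin{theorem}\label{thm:solve}
Let $A$ be a real $n\times n$ matrix with $\norm{A}\le1$ and
$\norm{A^{-1}}\le\kappa$. Let $C$ have at most $n$ columns, each of norm
at most $1$. Let $1\le s\le d\le n^{1/3}$ and $0<\delta\le1$, and let $B$
be an $(s/n,\delta)$-corruption of $A^{-1}C$. Then \solveec{} uses
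$$\softoh{\MM(n,d)+(sn/d)^\omega}$$
operations. Each column of its output is within $\kappa^3n^2\delta$ of the
corresponding column of $A^{-1}C$, except with probability
$O(sd^2\ell^3/n)$. With probability $1-O(n^{-3})$, this accuracy is
achieved in all but $O(sd^2\ell^3)$ columns.
\end{theorem}

\begin{proof}
We have $n^{2/3}\le K\le n$ and $\rho=O(d/s)$, so $h=O(d\ell^3)\le K$. In
particular $nh^3=\softoh{n^2}$. There are $O(\log(\kappa/\delta))$
iterations, and forming a set \eqref{eq:rule} takes $O(h^2)$ lookups in
$\tilde G$. The cost now follows from Lemmas~\ref{lem:spread}
and~\ref{lem:corr}.

The entries of $A^{-1}C$ are at most $\kappa$ in absolute value. So the
first line changes only marked entries, and afterwards
$B=A^{-1}C+E+N$ with all entries of $E$ at most $4\kappa$ in absolute
value.

Fix a column $t$, and let $S$ be its set of marked positions. Then
$$y=Y_t=\sum_{j\in S}x_jm_j+\nu,\qquad
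x_j=\norm{WA_j}\,E_{j,t},\qquad\nu=WAN_t .$$
Here $|x_j|\le4\kappa$ and $\norm{\nu}\le\delta$.

Suppose that $S$ is separated. The empty set is valid at scale $4\kappa$.
By Lemma~\ref{lem:round} and induction, the column always passes the size
test, and $Z_t$ remains valid at the current scale. When the loop ends,
$\beta<\delta/\eps$, so
$$\norm{y-\Pi_{Z_t}y}\le w\beta+\delta=O(w\delta).$$
Apply Fact~\ref{fact:gauss} with $\xi=1/2$ to the span of $y$ and
$\{m_i:i\in Z_t\}$. It shows that the computed $z$ satisfies
$\norm{y-WAz}\le\sqrt3\,\norm{y-\Pi_{Z_t}y}$. Hence
$\norm{WA(E_t-z)}=O(w\delta)$.

The vector $E_t-z$ is supported on $U(S)$, which has at most $h\le K$
elements. By \eqref{eq:lower},
$\norm{E_t-z}=O(\kappa^3n^{3/2}w\delta)$. The error in the output column
is $E_t-z+N_t$. Since $w=O(n^{1/3})$, its norm is at most
$\kappa^3n^2\delta$ for large $n$.

Finally, $W$ is independent of the marks. By Lemma~\ref{lem:sep}, each
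column has a separated set of marks except with probability
$O(sd^2\ell^3/n)$. Given $W$, these events are independent for different
columns, and the last assertion follows from the Chernoff bound. The
sketches add $O(n^{-6})$ to the failure probabilities.
\end{proof}

For a single system, take $d=n^{0.32}$ and $s=n^{0.16}$. Then
$(sn/d)^{2.372}\le n^2$ and the failure probability is
$O(n^{-0.2}\ell^3)$, as claimed in the introduction.

\section{Inverse error correction algorithm}\label{sec:inv}

With $C=I$, the previous algorithm gives most columns of $A^{-1}$
approximately. The next lemma turns them into a preconditioner. Like
Roche's algorithm \cite{Roc18}, it pays for a dense computation whose
order is the number of columns that are still wrong.

\begin{lemma}\label{lem:precond}
Suppose we are given a matrix $P$ and a set $J$ such that every column of
$I-AP$ outside $J$ has norm at most $1/(8\kappa n)$. With
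$\softoh{n^2+(\#J)^\omega}$ operations we can construct a linear map $Q$
with $\norm{I-AQ}\le1/2$. It can be applied to $\softoh{d}$ vectors using
$\softoh{\MM(n,d)}$ operations.
\end{lemma}

\begin{proof}
Let $A'$ consist of the rows of $A$ in $J$. Take $\Phi$ from
Fact~\ref{fact:fast} for the whole column space of $A'^T$, with $\xi=1/2$.
The matrix $A'\Phi^T$ has $\#J$ rows and $\softoh{\#J}$ columns, and its
$\#J$ singular values are at least $1/(2\kappa)$. We compute its
pseudoinverse within the stated cost, and put $R=\Phi^T(A'\Phi^T)^+$. Then
$A'R=I$ and $\norm{R}\le2\kappa\sqrt n$.

For a vector $b$, let $b_J$ be its restriction to $J$, and define
$$b'=b-ARb_J,\qquad Qb=Rb_J+Pb' .$$
Then $b'$ vanishes on $J$ and $\norm{b'}\le3\kappa\sqrt n\,\norm{b}$.
Moreover $b-AQb=(I-AP)b'$. Only the columns outside $J$ contribute to this
product, and together they have Frobenius norm at most
$1/(8\kappa\sqrt n)$. So $\norm{b-AQb}\le\norm{b}/2$. Applying $Q$ takes
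three products by matrices of order at most $n$ and one product by
$\Phi^T$.
\end{proof}

\begin{algorithm}[htbp]
\caption{\invec$(A,B,k,d)$}\label{alg:inv}
\KwIn{Matrix $A$, a $(k/n^2,\delta)$-corruption $B$ of $A^{-1}$ with
$k\ge n$, and $1\le d\le n^{1/3}$}
\KwOut{Matrix $\hat X$ with $\norm{\hat X-A^{-1}}_F\le3\delta$}
\BlankLine
\lIf{$k>dn$}{\Return{$A^{-1}$, computed directly}}
$s\gets k/n$, \ $w\gets\ceil{6s}+4\ell$, \ $P\gets\solveec(A,I,B,s,d)$\;
Estimate the column norms of $I-AP$ within a factor of $2$, using Fact~\ref{fact:gauss}\;
$J\gets$ columns whose estimate exceeds $1/(16\kappa n)$\;
Construct $Q$ from $P$ and $J$ by Lemma~\ref{lem:precond}\;
$\Gamma\gets$ sketch from Fact~\ref{fact:count} for sparsity $w$, \ $V\gets0$\;
\For{$t\gets1,\dots,\ceil{\log_2(3n\kappa\norm{\Gamma}_F/\delta)}$}{
  $V\gets V+Q(\Gamma-AV)$\;
}
$\hat\Delta\gets$ result of decoding each row of $B\Gamma-V$\;
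\Return{$B-\hat\Delta$}
\end{algorithm}

\begin{theorem}\label{thm:inv}
Let $A$ be a real $n\times n$ matrix with $\norm{A}\le1$ and
$\norm{A^{-1}}\le\kappa$. Let $k\ge n$ and $0<\delta\le(n\kappa)^{-4}$,
and let $B$ be a $(k/n^2,\delta)$-corruption of $A^{-1}$. For any
$1\le d\le n^{1/3}$, with probability at least $1-1/n$, \invec{} uses
$$\softoh{\MM(n,d)+(k/d)^\omega}$$
operations and returns $\hat X$ with $\norm{\hat X-A^{-1}}_F\le3\delta$.
\end{theorem}

\begin{proof}
If $k>dn$, direct inversion meets the bound, so assume that $s\le d$. By
Theorem~\ref{thm:solve}, with probability $1-O(n^{-3})$ all but
$O(sd^2\ell^3)$ columns of $I-AP$ have norm at most
$\kappa^3n^2\delta\le1/(\kappa n^2)$. For large $n$, none of these small
columns is put in $J$. Since $d^3\le n$, we have $sd^2\le k/d$, and so
$\#J=\softoh{k/d}$.

Estimating the norms takes $\softoh{n^2}$ operations, since the sketch has
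$O(\ell)$ rows and is applied to $A$ first. Every column outside $J$ has
norm at most $1/(8\kappa n)$, so Lemma~\ref{lem:precond} applies. The
matrix $\Gamma$ has $\softoh{d}$ columns, and the loop has $\softoh{1}$
iterations. This gives the stated cost.

Each iteration at least halves $\norm{\Gamma-AV}_F$. At the end,
therefore, $\norm{V-A^{-1}\Gamma}_F\le\theta$, where $\theta=\delta/(3n)$.
So $B\Gamma-V$ equals $(E+N)\Gamma$ up to $\theta$ in each entry.

By the Chernoff bound, every row of $E$ is $w$-sparse except with
probability $n^{-3}$. Applying Fact~\ref{fact:count} to each row gives
$$\norm{\hat X-A^{-1}}_F=\norm{E+N-\hat\Delta}_F
\le2\norm{N}_F+3\theta\sqrt{wn}\le3\delta .$$
All failure probabilities sum to $O(n^{-3})$, which is at most $1/n$ for
large $n$.
\end{proof}

Taking $d=n^{0.32}$ gives the bound in the abstract. It is nearly
quadratic for $k\le n^{1.16}$, because $0.84\cdot2.372<2$.

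The proof needs less randomness than independent marks provide. Permuting
the columns of $A$ permutes the rows of $A^{-1}$, so the following version
covers faults that do not depend on a permutation chosen by the client.

\begin{cor}\label{cor:perm}
Fix any pattern with at most $s_0$ positions in each row and column, and
let the marks be obtained by permuting its rows uniformly at random. Then
the conclusion of Theorem~\ref{thm:inv} holds with $k=(2s_0+32\ell)n$ and
probability at least $0.99$, under the same assumptions on $A$, $\delta$
and $d$.
\end{cor}

\begin{proof}
Let $s=k/n$, and assume as before that $s\le d$. The marks in one column
form a uniformly random set of some size $a\le s_0$. A set that contains
each index independently with probability $s/n$ has size at least $s_0$,
except with probability $e^{-s/8}\le n^{-4}$. In that case a random
$a$-element subset of it has the distribution of our marks.

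Every subset of a separated set is separated. So the bound of
Lemma~\ref{lem:sep} holds for each column. By Markov's inequality, with
probability at least $0.995$ only $O(sd^2\ell^3)$ columns are not
separated. Every row has at most $s_0\le w$ marks. The proofs of
Theorems~\ref{thm:solve} and~\ref{thm:inv} use nothing else about the
marks.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABFK24}
A.~Abboud, K.~Bringmann, N.~Fischer, and M.~K\"unnemann.
The time complexity of fully sparse matrix multiplication.
In \emph{Proc.\ SODA}, 2024. arXiv:2309.06317.

\bibitem{BGGW25}
H.~Bennett, K.~Gajulapalli, A.~Golovnev, and E.~Warton.
Output-sparse matrix multiplication using compressed sensing.
arXiv:2508.10250, 2025.

\bibitem{BFN26}
K.~Bringmann, N.~Fischer, and V.~Nakos.
Robustifying sparse matrix multiplication. arXiv:2607.01427, 2026.

\bibitem{BH74}
J.~R. Bunch and J.~E. Hopcroft.
Triangular factorization and inversion by fast matrix multiplication.
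\emph{Math.\ Comp.}, 28:231--236, 1974.

\bibitem{CP09}
E.~J. Cand\`es and Y.~Plan.
Near-ideal model selection by $\ell_1$ minimization.
\emph{Ann.\ Statist.}, 37(5A), 2009.

\bibitem{CMS25}
G.~Chandrasekaran, R.~Meka, and K.~Stavropoulos.
Sparse linear regression is easy on random supports. arXiv preprint, 2025.

\bibitem{CCF04}
M.~Charikar, K.~Chen, and M.~Farach-Colton.
Finding frequent items in data streams.
\emph{Theoret.\ Comput.\ Sci.}, 312(1):3--15, 2004.

\bibitem{CP15}
M.~B. Cohen and R.~Peng.
$\ell_p$ row sampling by Lewis weights. In \emph{Proc.\ STOC}, 2015.

\bibitem{DPT21}
I.~Diakonikolas, J.~Park, and C.~Tzamos.
ReLU regression with Massart noise. In \emph{Proc.\ NeurIPS}, 2021.

\bibitem{DTDS12}
D.~L. Donoho, Y.~Tsaig, I.~Drori, and J.-L. Starck.
Sparse solution of underdetermined systems of linear equations by
stagewise orthogonal matching pursuit.
\emph{IEEE Trans.\ Inform.\ Theory}, 58(2), 2012.

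\bibitem{DMMW12}
P.~Drineas, M.~Magdon-Ismail, M.~W. Mahoney, and D.~P. Woodruff.
Fast approximation of matrix coherence and statistical leverage.
\emph{J.\ Mach.\ Learn.\ Res.}, 13, 2012.

\bibitem{DHPR19}
J.-G. Dumas, J.~van der Hoeven, C.~Pernet, and D.~S. Roche.
LU factorization with errors. In \emph{Proc.\ ISSAC}, 2019.
arXiv:1901.10730.

\bibitem{For02}
J.~Forster.
A linear lower bound on the unbounded error probabilistic communication
complexity. \emph{J.\ Comput.\ System Sci.}, 65(4):612--625, 2002.

\bibitem{FR13}
S.~Foucart and H.~Rauhut.
\emph{A Mathematical Introduction to Compressive Sensing}.
Birkh\"auser, 2013.

\bibitem{Fre79}
R.~Freivalds. Fast probabilistic algorithms.
In \emph{Proc.\ MFCS}, pages 57--69, 1979.

\bibitem{GLL17}
L.~G\k{a}sieniec, C.~Levcopoulos, A.~Lingas, R.~Pagh, and T.~Tokuyama.
Efficiently correcting matrix products.
\emph{Algorithmica}, 79(2):428--443, 2017.

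\bibitem{GNS26}
A.~Golovnev, S.~Nagargoje, I.~Shinkar, H.~Singh, and
N.~Stephens-Davidowitz.
Worst-case to average-case reductions for linear algebra: optimal, simple,
and general. arXiv:2612.21504, 2026.

\bibitem{HM13}
M.~Hardt and A.~Moitra.
Algorithms and hardness for robust subspace recovery.
In \emph{Proc.\ COLT}, 2013.

\bibitem{JLM23}
A.~Jambulapati, J.~Li, C.~Musco, K.~Shiragur, A.~Sidford, and K.~Tian.
Structured semidefinite programming for recovering structured
preconditioners. In \emph{Proc.\ NeurIPS}, 2023.

\bibitem{KKMR24}
J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi.
Lasso with latents: efficient estimation, covariate rescaling, and
computational-statistical gaps. In \emph{Proc.\ COLT}, 2024.

\bibitem{KW11}
F.~Krahmer and R.~Ward.
New and improved Johnson--Lindenstrauss embeddings via the restricted
isometry property. \emph{SIAM J.\ Math.\ Anal.}, 43(3):1269--1281, 2011.

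\bibitem{Ope26}
OpenAI. An upper bound of $9/4$ for the matrix multiplication exponent.
Preprint, \url{https://github.com/openai/math}, 2026.

\bibitem{Pag13}
R.~Pagh. Compressed matrix multiplication.
\emph{ACM Trans.\ Comput.\ Theory}, 5(3):9:1--9:17, 2013.

\bibitem{Roc18}
D.~S. Roche. Error correction in fast matrix multiplication and inverse.
In \emph{Proc.\ ISSAC}, 2018.

\bibitem{RV08}
M.~Rudelson and R.~Vershynin.
On sparse reconstruction from Fourier and Gaussian measurements.
\emph{Comm.\ Pure Appl.\ Math.}, 61(8):1025--1045, 2008.

\bibitem{Tro08}
J.~A. Tropp. On the conditioning of random subdictionaries.
\emph{Appl.\ Comput.\ Harmon.\ Anal.}, 25(1):1--24, 2008.

\bibitem{VXXZ24}
V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou.
New bounds for matrix multiplication: from alpha to omega.
In \emph{Proc.\ SODA}, 2024.

\end{thebibliography}
\end{document}
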